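# Polynomial-Time De-anonymization of Independent-Edge Networks with Arbitrarily Unequal Degrees at Small Constant Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the matching of two noisy copies of a random network, without seeds or side information. The edges are independent, and their probabilities are unknown and arbitrary, subject to two conditions: each is at most $1-\gamma$, and every expected degree is at least $\log^{12}n$. We give a polynomial-time algorithm that re-identifies every user with high probability whenever the noise rate is below a constant $\eta(\gamma)>0$. The best earlier guarantee for arbitrary edge probabilities, due to Ding, Fei and Wang, allows degrees of order $\log^2 n$ but needs noise $O(\log^{-2}n)$. Under the two conditions, our result covers block models with any number of hidden communities, power-law degrees, latent geometry and dense clusters. The main analytical tool is a norm bound, free of logarithmic factors, for Gaussian matrices with independent columns and matrix coefficients.

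## 1. Introduction

A network published without names can often be matched to a second network in which the names are known [2]. In the standard model, both are noisy samples of one random graph [3]. Fu, Fu, Hu, Xu and Wang [1] took that graph to be a stochastic block model and gave the adversary the community labels of one or both networks. They showed when the Maximum A Posteriori (MAP) estimate is the correct mapping, and asked whether algorithms can meet this quantification. One of their algorithms takes quasi-polynomial time. The other is guaranteed only for nearly identical networks.

Efficient algorithms that tolerate constant noise have since been found for several particular models. For arbitrary edge probabilities, Ding, Fei and Wang [4] handle noise $O(\log^{-2}n)$, and they suggest that constant noise may be possible. There are three obstacles. Edge statistics cannot be centered, because their means are unknown. Neighborhoods need not resemble trees. Finally, the degrees of adjacent users may differ by a polynomial factor. This paper considers the following question: **Can one efficient algorithm, knowing nothing about the edge probabilities, de-anonymize all such networks at constant noise?**

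The answer is yes when the edge probabilities are bounded away from 1, the expected degrees are at least $\log^{12}n$, and the noise is a small enough constant (Theorem 3.1). The proof has two parts.

**Analytical aspect:** We construct a convex cost function whose minimizers are nearly correct on any set of users with a small boundary. Degrees reduced modulo a suitable period supply a constant number of artificial communities. Bounded "sketches" of common-neighbor counts connect high-degree users to each other through their low-degree neighbors. A new random matrix inequality shows that these two ingredients exclude every mapping far from the correct one.

**Algorithmic aspect:** We place this convex program inside a local search. When no single insertion or deletion helps, the users not yet correctly matched have a small boundary, so the convex program supplies an improving move. The search can therefore stop only at the correct mapping.

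Section 2 reviews related works, and Section 3 states the model and the theorem. Sections 4 and 5 treat the two aspects. Section 6 returns to community information, and Section 7 concludes. The technical lemmas are proved in the appendices.

## 2. Related Works

The statistical limits of matching have been studied for Erdős–Rényi graphs [3, 5], block models [1, 6, 7] and inhomogeneous graphs [7, 8]. Polynomial time at constant noise is known for Erdős–Rényi graphs [9, 10, 11], particular block models [12, 13] and random geometric graphs [14]. Those analyses use the specific form of the model. Low-degree lower bounds [15] suggest that some constant bound on the noise is necessary at polylogarithmic degree.

The closest work is [4]. We use its model, and we borrow its idea of sorting square roots of degrees into periodic bins.

Several other ingredients have precedents. The quadratic cost comes from the convex relaxations in [1, 16], and the $\ell_1$ cost from [17]. Our semidefinite constraints are those of the noncommutative Grothendieck relaxation [18]. Single insertions are a form of percolation matching [19]. Lemma C.2 is an analogue, for arbitrary column covariances, of a bound of Haagerup and Thorbjørnsen for i.i.d. entries [20]. Its proof uses the factorization method of [21, 22] and the moment comparison of [23]. Decoupling by a random subset follows [24].

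## 3. Models and Definitions

### 3.1 Network Models

Let $A$ and $B$ be the adjacency matrices of two graphs on $V=[n]$.

**Definition 3.1.** $(A,B)$ is a *$(\gamma,\eta)$-pair* if the pairs $(A_{uv},B_{uv})$, $u<v$, are independent and
$$\Pr(A_{uv}=1)=\Pr(B_{uv}=1)=p_{uv}\le1-\gamma,\qquad \Pr(A_{uv}\ne B_{uv})\le2\eta p_{uv},$$
$$d_u:=\sum_v p_{uv}\ge\log^{12}n\quad\text{for every }u.$$

Two independent samples, at a rate $s\ge1-\eta$, of an independent-edge graph satisfy the noise condition. The matrix $P=(p_{uv})$ is otherwise unrestricted. For example, the underlying graph may be obtained by keeping each edge of *any* graph of minimum degree at least $4\log^{12}n$ with probability $1/2$.

### 3.2 Social Network De-anonymization

The adversary sees $A$ and a copy of $B$ relabeled by an unknown permutation $\pi_0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly over the model.

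**Theorem 3.1.** *For every $\gamma\in(0,1)$ there are $\eta>0$ and a deterministic polynomial-time algorithm that, for every $(\gamma,\eta)$-pair and every $\pi_0$, outputs $\pi_0$ w.o.p. Its only input is the two graphs.*

The proof allows arbitrary tie-breaking, so we take $\pi_0$ to be the identity.

### 3.3 Conventions and Tools

Fix constants
$$\gamma\gg\varepsilon\gg\rho\gg1/K\gg\theta\gg h\gg\eta .$$
Each one after $\gamma$ is the reciprocal of an integer and is small enough in terms of those before it. The symbols $\lesssim$, $O(\cdot)$ and $C$ hide constants depending only on $\gamma$. We let $n\to\infty$.

For the analysis only, let $H$ be obtained from $A$ by resampling each pair independently with probability $\theta$. The pair $(A,H)$ is exchangeable. Put $W=H-P$. For $T\subseteq V$ write
$$\operatorname{vol}T=\sum_{u\in T}d_u,\qquad \partial_HT=\sum_{u\in T,v\notin T}H_{uv},\qquad \partial_PT=\sum_{u\in T,v\notin T}p_{uv}.$$
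By Chernoff bounds, w.o.p. the degree of each $u$ in $A$, $B$ and $H$ is $d_u\pm\sqrt{d_u}\log n$. Moreover, row $u$ of $A$ or $B$ differs from row $u$ of $H$ in $O(\theta d_u)$ places. We also use two published tools.

**(F1)** Let $\xi_i$ be polynomially many functions of independent variables, with no variable affecting more than two of them. By Finner's inequality [25], $\mathbb E e^{s\sum\xi_i}\le\prod(\mathbb Ee^{2s\xi_i})^{1/2}$, so the Hoeffding and Bernstein bounds hold up to constants. Suppose that $|\xi_i|\le n^{O(1)}$ always and $|\xi_i|\le b_i$ w.o.p. By truncation, w.o.p.
$$\Big|\sum(\xi_i-\mathbb E\xi_i)\Big|\le\Big(\sum b_i^2\Big)^{1/2}\log n+n^{-10}.$$
If $M\ge1$, $\sum\mathbb E|\xi_i|\le M$ and $\max b_i\le M/\log^4n$, the deviation is also $o(M)$ w.o.p.

**(F2)** Let $M=\sum\xi_iM_i$ have dimensions $n^{O(1)}$. Suppose the $\xi_i\in[-1,1]$ are independent and centered, and the $M_i$ are Frobenius-orthogonal with $\|M_i\|_F\lesssim1$. Then w.o.p.
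$$\|M\|\lesssim\|\mathbb EMM^\top\|^{1/2}+\|\mathbb EM^\top M\|^{1/2}+\log^4n .$$
This is the sharp matrix concentration inequality of [26], whose parameters $v$, $\sigma_*$ and $R$ are all $O(1)$ here.

## 4. Analytical Aspect of De-anonymization

### 4.1 The Cost Function

The *label* of $u$ in a graph $\Gamma$ is
$$\ell_\Gamma(u)=\big\lfloor\sqrt{\deg_\Gamma u}/h\big\rfloor\bmod K.$$

Let $g$ be the trapezoid function that vanishes outside $(1,32)$ and equals 1 on $[2,16]$. Let $\varphi(x)=\min(x,1/x)$, and let
$$z(c)=\int_0^ce^{i\rho\sqrt x}\,dx,\qquad\text{so that}\qquad |z'|=1,\quad|z(c)|\le4\sqrt c/\rho .$$
Thus $z$ preserves the fluctuations of a count while reducing its size to the order of its standard deviation.

Let $D\le n$ and $t\in[\log^{10}n,n]$ range over powers of two. Put
$$g_u=g(\deg_\Gamma u/D),\qquad \nu_w=\sum_x\Gamma_{wx}\,\varphi(\deg_\Gamma x/D).$$
The *sketches* of $\Gamma$ are the symmetric matrices with zero diagonal given by
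$$Z^{D,0}_{uv}(\Gamma)=g_ug_v\Gamma_{uv},\qquad Z^{D,t}_{uv}(\Gamma)=\frac{g_ug_v}{\sqrt t}\,z(c_{uv}),\qquad c_{uv}=\sum_w\Gamma_{uw}\Gamma_{vw}\,g(\nu_w/t).$$
We write $\mathbf Z(\Gamma)$ for the whole family and $\mathbf Z_u(\Gamma)$ for its rows at $u$. Squared norms and real inner products of families are summed over their members.

Given $T_1,T_2\subseteq V$, call $(u,v)\in T_1\times T_2$ a *candidate* if $\ell_A(u)=\ell_B(v)$ and $\deg_Au\le2\deg_Bv$.

**Definition 4.1.** A *relaxed mapping* is a random real matrix $X$, supported on the candidates, such that
$$\tilde{\mathbb E}XX^\top\preceq I,\qquad\tilde{\mathbb E}X^\top X\preceq I.\tag{1}$$
Here $\tilde{\mathbb E}$ averages over $X$ with the graphs fixed. Put $\Pi_{uv}=\tilde{\mathbb E}X_{uv}^2$. The *cost* of $X$ is
$$\Delta=\tilde{\mathbb E}\|\mathbf Z(A)X-X\mathbf Z(B)\|_F^2+\|A\Pi-\Pi B\|_1+\sum_{u\in T_1}\deg_Au\,\Big(1-\sum_v\Pi_{uv}\Big),$$
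where $\|\cdot\|_1$ is the entrywise norm.

Everything depends only on the second moments of $X$, so minimizing $\Delta$ is a semidefinite program. The rows and columns of $\Pi$ sum to at most 1. If $X$ is supported on $T\times T$, then (1) gives, for every matrix $M$,
$$\tilde{\mathbb E}\|MX\|_F^2\le\sum_{u\in T}\|Me_u\|^2,\qquad\tilde{\mathbb E}\|XM\|_F^2\le\sum_{u\in T}\|e_u^\top M\|^2.\tag{2}$$

### 4.2 Validity of the Cost Function

**Theorem 4.1.** *For a $(\gamma,\eta)$-pair, w.o.p. the following holds for all $T\neq\emptyset$ and $T_1,T_2\subseteq T$ with*
$$\operatorname{vol}\big(T\setminus(T_1\cap T_2)\big)+\partial_HT+\partial_PT\le\frac{20}K\operatorname{vol}T.\tag{3}$$
*Every relaxed mapping whose cost is within 1 of the minimum satisfies*
$$\sum_{u\in T}d_u(1-\Pi_{uu})\lesssim\varepsilon\operatorname{vol}T.$$

The sketches will identify the endpoint of higher degree of most edges. To make this precise, put $\bar\nu_w^D=\sum_xp_{wx}\varphi(d_x/D)$. Consider a pair $\{u,w\}$ with $d_w\le d_u$, ties being broken by index. We say that $u$ *owns* the pair in either of two cases:

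- $d_w>d_u/4$;
- for the $D$ with $2D\le d_u<4D$, we have $\sum_{x:\,2D\le d_x<4D}p_{wx}\ge\max(32\log^{10}n,\ \varepsilon\bar\nu^D_w)$.

Since $\sum_D\bar\nu_w^D\lesssim d_w$, the unowned pairs with lower endpoint $w$ have total $p$-weight $O(\varepsilon d_w)$. Let $m_u$ be the weight of the pairs owned by $u$. Let $m'_u$ be the weight of the pairs at $u$ owned by their other endpoint.

The next three lemmas are proved in Appendices A, B and D.

**Lemma 4.1.** *On an extended probability space there are i.i.d. uniform labels $\ell^*(u)\in\mathbb Z_K$, independent of $H$, with the following property. Let $\mathcal B$ be the set of $u$ at which $\ell_A,\ell_B,\ell^*$ do not all agree. Then w.o.p., for all $T$,*
$$\operatorname{vol}(T\cap\mathcal B)\lesssim K^{-1}\operatorname{vol}T+\partial_PT.$$

**Lemma 4.2.** *There are families $\mathbf Z,\mathbf Y$ of symmetric matrices, determined by $H$ and $P$, and numbers $r_u\ge0$ such that w.o.p., for all $u$ and $T$:*

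1. $\|\mathbf Z_u\|^2\lesssim\rho^{-2}d_u$ *and* $\sum_{u\in T,v\notin T}|\mathbf Z_{uv}|^2\lesssim\rho^{-2}\partial_HT$;
2. $\|\mathbf Z_u(A)-\mathbf Z_u\|^2+\|\mathbf Z_u(B)-\mathbf Z_u\|^2\le r_u$ *and* $\beta_u:=\langle\mathbf Z_u,\mathbf Y_u\rangle\ge\gamma^2\varepsilon m_u-r_u$;
3. $\sum_{u\in T}r_u\lesssim\rho\operatorname{vol}T+\rho^{-2}\partial_PT$.

**Lemma 4.3.** *For these families, w.o.p. the following holds for every $T$. If $X$ satisfies (1) and is supported on $\{(u,v)\in T\times T:\ell^*(u)=\ell^*(v)\}$, then*
$$\sum_u\beta_u\sum_{v\ne u}\tilde{\mathbb E}X_{uv}^2\lesssim\Big(\operatorname{vol}T\cdot\tilde{\mathbb E}\|\mathbf ZX-X\mathbf Z\|_F^2\Big)^{1/2}+\rho^{-2}K^{-1/8}\operatorname{vol}T.$$

*Proof of Theorem 4.1.* Put $\tau=\operatorname{vol}T$. By (3) and the lemmas,
$$\operatorname{vol}(T\cap\mathcal B)\lesssim\tau/K,\qquad \sum_{u\in T}r_u\lesssim\rho\tau.$$

**1. The minimum cost is small.** Let $T_0=(T_1\cap T_2)\setminus\mathcal B$. Then $\operatorname{vol}(T\setminus T_0)+\partial_HT_0\lesssim\tau/K$. The coordinate projection onto $T_0$ is a relaxed mapping. By Lemma 4.2, the first term of its cost is $\lesssim\sum_Tr_u+\rho^{-2}\partial_HT_0$. The other two terms are $\lesssim\theta\tau+\tau/K$. Hence the given relaxed mapping $X$ has cost $O(\rho\tau)$. In particular,
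$$\sum_{u\in T}d_u\Big(1-\sum_v\Pi_{uv}\Big)\lesssim\rho\tau,\qquad\|H\Pi-\Pi H\|_1\lesssim\rho\tau.\tag{4}$$
By (2) and Lemma 4.2, we also have $\tilde{\mathbb E}\|[\mathbf Z,X]\|_F^2\lesssim\rho\tau$, where $[\cdot,\cdot]$ is the commutator.

**2. Owners are matched.** Let $Q$ be the coordinate projection that deletes $T\cap\mathcal B$, and let $X'=QXQ$. Then $X'$ meets the hypotheses of Lemma 4.3, and
$$[\mathbf Z,X']=Q[\mathbf Z,X]Q+[\mathbf Z,Q]XQ+QX[\mathbf Z,Q].$$
Since $\|[\mathbf Z,Q]\|_F^2\lesssim\rho^{-2}\tau/K$, inequality (2) gives $\tilde{\mathbb E}\|[\mathbf Z,X']\|_F^2\lesssim\rho\tau$. Lemmas 4.2 and 4.3 now yield
$$\varepsilon\sum_um_u\sum_{v\ne u}\tilde{\mathbb E}X'^{\,2}_{uv}\lesssim\sqrt\rho\,\tau .$$
Candidates satisfy $d_u\lesssim d_v$, so the deleted entries contribute only $O(\tau/K)$ to $\sum d_u\Pi_{uv}$. Together with (4), this gives
$$\sum_{u\in T}m_u(1-\Pi_{uu})\lesssim\varepsilon\tau.\tag{5}$$

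**3. The remaining users are matched.** Let $u\in T$, and let $ux$ be an edge of $H$ owned by $x$. Since $(H\Pi)_{ux}\ge\Pi_{xx}$,
$$\sum_v\Pi_{uv}(1-H_{vx})\le1-(\Pi H)_{ux}\le1-\Pi_{xx}+|(H\Pi-\Pi H)_{ux}|.$$
Sum this over all such $(u,x)$. Each $x$ owns at most $m_x+o(d_x)$ edges, so the right side totals $O(\varepsilon\tau)$ by (3), (4) and (5).

For the left side, a Chernoff bound shows that w.o.p., for all $v\ne u$, at least $\gamma m'_u-o(d_u)$ of these $x$ have $H_{vx}=0$. With (4), this gives $\sum_{u\in T}m'_u(1-\Pi_{uu})\lesssim\varepsilon\tau$.

Finally, the bound on unowned pairs gives $\sum_{u\in T}(d_u-m_u-m'_u)\lesssim\varepsilon\tau+\partial_PT$. Adding these two estimates to (5) proves the theorem. ∎

## 5. Algorithmic Aspect of De-anonymization

### 5.1 The Algorithm

A *partial mapping* $F$ is a set of pairs $(u,v)$, no two of which share a first or a second coordinate. With $\lambda=\lceil32/\gamma\rceil$, its score is
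$$\sum_{\{(u,v),(u',v')\}\subseteq F}\big(A_{uu'}B_{vv'}-\lambda|A_{uu'}-B_{vv'}|\big)-\frac1K\sum_{(u,v)\in F}(\deg_Au+\deg_Bv).$$

> **Algorithm 1.** Start with $F=\emptyset$.
>
> 1. While inserting or deleting one pair raises the score, do so.
> 2. Let $T_1,T_2$ be the unmatched vertices of the two graphs. Minimize $\Delta$ to within 1, and let $F'=\{(u,v):\Pi_{uv}>1/2\}$.
> 3. If $F\cup F'$ has a higher score than $F$, replace $F$ by it and return to step 1. Otherwise output $F$.

The set $F\cup F'$ is a partial mapping, because the rows and columns of $\Pi$ sum to at most 1.

### 5.2 Performance Guarantee

**Lemma 5.1.** *W.o.p. the following holds for every $F$ at which step 1 stops. If $T=\{u:(u,u)\notin F\}$ is nonempty, then $T,T_1,T_2$ satisfy (3).*

*Proof.* Call $(u,v)\in F$ *wrong* if $u\ne v$. The set $U=T\setminus(T_1\cap T_2)$ consists of the coordinates of the wrong pairs.

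**1. Wrong pairs are rare.** First fix any partial mapping $F$. Let $\mathcal E$ be the set of vertex pairs $e$ in its domain with $F(e)\ne e$. Let $J$ count the $e\in\mathcal E$ with $H_e\ne H_{F(e)}$.

A random two-coloring of all vertex pairs shows that some $\mathcal E'\subseteq\mathcal E$ is disjoint from $F(\mathcal E')$ and has $p(\mathcal E')\ge p(\mathcal E)/4$. Condition on $H$ outside $\mathcal E'$. The mismatches in $\mathcal E'$ are then independent, with probabilities at least $\min(p_e,1-p_e)\ge\gamma p_e$. By exponential moments, with probability at least $1-2e^{-x}$,
$$J\ge\gamma p(\mathcal E)/8-x,\qquad H(\mathcal E)\le2p(\mathcal E)+x.$$
At most $(n+1)^{2k}$ partial mappings have $|T|=k$. Taking $x=|T|\log^2n$, we find that w.o.p. every $F$ satisfies
$$2H(\mathcal E)-\lambda J\lesssim|T|\log^2n.\tag{6}$$

Now suppose that no deletion raises the score. Replacing $A$ and $B$ by $H$ changes the contribution of $(u,v)$ by $O(\theta(d_u+d_v))$. Hence
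$$\sum_{(u',v')\in F}\big(H_{uu'}-\lambda|H_{uu'}-H_{vv'}|\big)\ge\frac{d_u+d_v}{2K}.$$
Sum this over the wrong pairs. Each $e\in\mathcal E$ is counted once or twice, and pairs transposed by $F$ contribute at most $|T|$. By (6),
$$\operatorname{vol}U\lesssim K|T|\log^2n=o(\operatorname{vol}T).$$

**2. The boundary is small.** For $u\in T_1\cap T_2$, inserting $(u,u)$ does not raise the score. Therefore
$$\sum_{v\notin T}H_{uv}\le\frac{3d_u}K+2\lambda\sum_{v\in U}H_{uv}.$$
Summing, and adding the edges at $U$, gives $\partial_HT\le4\operatorname{vol}T/K$. Another union bound shows that w.o.p. $\partial_PT\le2\partial_HT+2|T|\log^2n$ for all $T$. This proves (3). ∎

*Proof of Theorem 3.1.* Suppose that step 1 stops with $T\ne\emptyset$, and put $\tau=\operatorname{vol}T$. Let $R=\{u:(u,u)\in F'\}$. By Lemma 5.1 and Theorem 4.1, $\operatorname{vol}(T\setminus R)\lesssim\varepsilon\tau$.

Consider the change in score on adding $F'$.

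- Replacing $A$ and $B$ by $H$ alters it by $O(\theta\tau)$.
- The edges inside $R$ contribute at least $\tau/3$, by (3).
- Every mismatch in $H$ involves an edge at a coordinate of a wrong pair. Those coordinates lie in $T\setminus R$, so mismatches cost $O(\varepsilon\tau)$.
- The degree term costs $O(\tau/K)$.

The score therefore rises. So the algorithm can stop only when $T=\emptyset$, that is, at $\pi_0$.

**Time complexity.** The score starts at 0, is at most $n^2$, and rises by at least $1/K$ in each move. There are thus at most $Kn^2$ moves. The semidefinite program has polynomial size and a bounded feasible region containing a ball of inverse-polynomial radius. Rounding the sketches to within $n^{-10}$ changes its objective by $o(1)$. Hence the ellipsoid method performs step 2 in polynomial time. ∎

## 6. Bilateral and Unilateral Community Information

**Corollary 6.1.** *Consider the block model of [1], with any number of communities of any sizes. Suppose all affinities are at most $1-\gamma$, all expected degrees are at least $2\log^{12}n$, and the known sampling rates satisfy $s_1,s_2\ge1-\eta(\gamma)$. Then a randomized polynomial-time algorithm that uses no community labels outputs $\pi_0$ w.o.p. Under the uniform prior, its output is w.o.p. the MAP estimate of both the bilateral and the unilateral problem.*

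*Proof.* Subsample the denser graph so that both rates equal $\min(s_1,s_2)$. This produces a $(\gamma,\eta)$-pair, and Theorem 3.1 applies. Each MAP estimate is correct with at least the probability that the algorithm is. So all three equal $\pi_0$ w.o.p. ∎

## 7. Conclusion

Independent edges with probabilities bounded away from 1 and expected degrees at least $\log^{12}n$ suffice for efficient exact de-anonymization at small constant noise. In this range, hiding the communities or the model does not prevent a polynomial-time attack. The constant $\eta$ is small and the running time is a large polynomial. It remains open whether the exponent 12 can be lowered to the 2 of [4], or to 1.

## Appendix A. Proof of Lemma 4.1

Put
$$x_u=\frac{\deg_Au+d_u}{2h\sqrt{d_u}},$$
which is the linearization of $\sqrt{\deg_Au}/h$.

A sum of independent Bernoulli variables with variance $s^2$ is unimodal, with largest atom $O(1/s)$. Its law is therefore a mixture of uniform laws on integer intervals whose mean reciprocal length is $O(1/s)$. Modulo any $L\ge1$, it gives each interval its uniform probability up to $O(L/s+1/L)$. Taking $L=2hK\sqrt{d_u}$ gives the following fact.

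$(\ast)$ *If $\deg_Au$ is such a sum and has variance $\gtrsim\theta d_u$, then $x_u\bmod K$ gives each interval its uniform probability up to $K^{-3}$.*

Define smoothed labels, independently given $A$. With probability $1/K$, let $\tilde\ell(u)$ be uniform. Otherwise let $\tilde\ell(u)=\lfloor x_u+\xi_u\rfloor\bmod K$, with $\xi_u$ uniform on $[0,1/K]$. The probability of each label is at least $K^{-2}$ and is $K$-Lipschitz in $x_u$. So changing one edge multiplies it by $1+o(1)$.

Condition on $H$, on the entries of $A$ at pairs not containing $u$, and on $\tilde\ell(w)$ for all $w\ne u$. The entries $A_{uw}$ remain independent, because the likelihood of $\tilde\ell(w)$ involves only one of them. Given $H$ alone,
$$\Pr(A_{uw}\ne H_{uw}\mid H)\in[\theta\gamma p_{uw},\theta],$$
and the further conditioning changes this by a factor $1+o(1)$. Thus $(\ast)$ applies. Averaging, the law of $\tilde\ell(u)$ given $H,\tilde\ell(1),\dots,\tilde\ell(u-1)$ is within $1/K$ of uniform in total variation.

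For $u=1,\dots,n$ in turn, maximally couple $\tilde\ell(u)$ with a uniform label $\ell^*(u)$, conditionally on $H$ and the past. Then $\ell^*$ is i.i.d. and independent of $H$. The set where $\ell^*\ne\tilde\ell$ is stochastically dominated by a random set of density $1/K$.

Next consider the event that $\tilde\ell(u),\ell_A(u),\ell_B(u)$ are not all equal. By $(\ast)$, $x_u$ is within $2/K$ of an integer with probability $O(1/K)$. For $\Gamma\in\{A,B\}$,
$$\mathbb E\big|\sqrt{\deg_\Gamma u}/h-x_u\big|\lesssim\sqrt\eta/h+o(1).$$
So the event has probability $O(1/K)$. It depends only on the pairs at $u$ and on the smoothing at $u$.

By (F1), w.o.p. $\sum_{u\in\mathcal B}p_{wu}\lesssim d_w/K$ for all $w$. Hence
$$\operatorname{vol}(T\cap\mathcal B)\le\sum_{w\in T}\sum_{u\in\mathcal B}p_{wu}+\partial_PT\lesssim K^{-1}\operatorname{vol}T+\partial_PT.\qquad∎$$

## Appendix B. Proof of Lemma 4.2

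Let $\Gamma\in\{A,B,H\}$. W.o.p. the sketches at scale $D$ are supported on
$$V_D=\{u:D/2\le d_u\le64D\}.$$
We consider only nonempty $V_D$, so $D\gtrsim\log^{12}n$. Put $M_t=\{w:t/2\le\bar\nu_w^D\le64t\}$. For distinct $u,v\in V_D$, let $k_{uv}$ count their common neighbors in $M_t$.

Each $w\in M_t$ has $O(t)$ neighbors in $V_D$, both in expectation and w.o.p. Each vertex lies in $O(1)$ sets $V_D$ and, given $D$, in $O(1)$ sets $M_t$. Therefore, both in expectation and w.o.p.,
$$\sum_{D,t}\sum_vk_{uv}/t\lesssim d_u.\tag{7}$$

**1. The weights can be made deterministic.** Put
$$\tilde\nu_w=\sum_x\Gamma_{wx}\,\mathbb E\big[\varphi(\deg_\Gamma x/D)\mid\Gamma_{wx}=1\big].$$
Given the edges at $w$, the difference $\nu_w-\tilde\nu_w$ is a centered sum as in (F1). Its term at $x$ is w.o.p. $O(\varphi(d_x/D)\,d_x^{-1/2}\log n)$. Since $\varphi(d_x/D)\le d_x/D$,
$$|\nu_w-\tilde\nu_w|\lesssim\sqrt{\tilde\nu_w/D}\,\log^2n+n^{-10}.$$
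Also, $\tilde\nu_w$ is a sum of independent terms in $[0,1]$ with mean $(1+o(1))\bar\nu_w^D$. So w.o.p. $g(\nu_w/t)$ and $g(\tilde\nu_w/t)$ both vanish for $w\notin M_t$, and both equal 1 when $4t\le\bar\nu_w^D<8t$.

Replacing $\nu$ by $\tilde\nu$ changes $c_{uv}$ by $O(k_{uv}\log^2n/\sqrt{tD})$. This is $O(\sqrt{k_{uv}/t}\,\log^2n)$, because $k_{uv}\lesssim D$.

Now condition on the edges at $u$ and $v$. For a common neighbor $w\in M_t$, the variable $g(\tilde\nu_w/t)$ depends only on the edges at $w$. It is w.o.p. within $O(t^{-1/2}\log n)$ of its conditional mean
$$\psi_{wuv}=\mathbb E[g(\tilde\nu_w/t)\mid\Gamma_{uw}=\Gamma_{vw}=1].$$
When $4t\le\bar\nu^D_w<8t$, reset $\psi_{wuv}$ to 1, which is a negligible change. By (F1),
$$|c_{uv}-c^*_{uv}|\lesssim\sqrt{k_{uv}/t}\,\log^2n,\qquad\text{where}\quad c^*_{uv}=\sum_{w\in M_t}\psi_{wuv}\Gamma_{uw}\Gamma_{vw}.$$

Define $\mathbf Z^*(\Gamma)$ like $\mathbf Z(\Gamma)$, with $c^*$ in place of $c$ and $g(d_u/D)$ in place of $g_u$. The weights $\psi$ depend only on $P$. By (7),
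$$\|\mathbf Z_u(\Gamma)-\mathbf Z^*_u(\Gamma)\|^2=o(d_u).\tag{8}$$

**2. Definition of $\mathbf Z$ and $\mathbf Y$.** Set $\mathbf Z=\mathbf Z^*(H)$ and $\bar c_{uv}=\mathbb Ec^*_{uv}$. Put
$$U_D=\{u:2D\le d_u\le16D\},\qquad L_{D,t}=\{w:d_w\le D,\ 4t\le\bar\nu^D_w<8t\}.$$
For distinct $u,v\in U_D$ let
$$Y^{D,0}_{uv}=W_{uv},\qquad Y^{D,t}_{uv}=\frac{z'(\bar c_{uv})}{\sqrt t}\,y_{uv},\qquad y_{uv}=\sum_{w\in L_{D,t}}W_{uw}W_{vw}.$$
All other entries of $\mathbf Y$ are zero.

For $t>0$ we have $|Z^{D,t}_{uv}|^2\lesssim\rho^{-2}k_{uv}/t$, so (7) gives the first bound of part 1. For the second, every path $u,w,v$ from $T$ to its complement contains a boundary edge. Such an edge is used for $O(1)$ pairs $(D,t)$, and lies on $O(t)$ relevant paths for each. The sketches with $t=0$ satisfy both bounds directly.

**3. Conditioning on one row.** Let
$$f_u=\|\mathbf Z_u^*(A)-\mathbf Z_u\|^2+\|\mathbf Z_u^*(B)-\mathbf Z_u\|^2.$$
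Let $\mathcal F_u$ record $A,B,H$ at the pairs containing $u$. Given $\mathcal F_u$, the parts of $f_u$ and $\beta_u$ with $t=0$ are fixed. The rest of each is a sum over $v$ of terms depending only on the pairs at $v$.

W.o.p. $k_{uv}\lesssim d_u$ and $|y_{uv}|\lesssim\sqrt{d_u}\log n$, so each term is $O(\rho^{-2}d_u/\log^9n)$. The conditional means of their absolute values sum to $O(\rho^{-2}d_u)$. This follows from Cauchy–Schwarz, the count behind (7), and
$$\mathbb E[y_{uv}^2\mid\mathcal F_u]\le\sum_{w\in L_{D,t}}W_{uw}^2p_{vw}.$$
By (F1), both $f_u$ and $\beta_u$ are within $o(d_u)$ of their conditional means, and both are $O(\rho^{-2}d_u)$ in absolute value.

**4. The conditional means.** For $\Gamma\in\{A,B\}$, the difference $c^*_{uv}(\Gamma)-c^*_{uv}(H)$ is a sum of independent centered terms with variance $O(\theta\,\mathbb Ek_{uv})$. Since $z$ is 1-Lipschitz, $\mathbb Ef_u\lesssim\theta d_u$.

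For $\beta_u$, drop the indices $uv$ and write
$$z(c^*)=z(\bar c)+z'(\bar c)(c^*-\bar c)+\zeta,\qquad|\zeta|\le\rho\,|c^*-\bar c|\,|\sqrt{c^*}-\sqrt{\bar c}|.$$
The second and fourth central moments of $c^*$ are at most $\bar c$ and $3\bar c^2+\bar c$. Moreover,
$$(\sqrt{c^*}-\sqrt{\bar c})^2\le\min\big(|c^*-\bar c|,\ (c^*-\bar c)^2/\bar c\big).$$
Using the first bound when $\bar c\le1$ and the second otherwise gives $\mathbb E|\zeta|^2\lesssim\rho^2\bar c$. Hence $f'_u=\sum_{D,t,v}|y_{uv}\zeta_{uv}|/t$ has mean $O(\rho d_u)$, by (7).

Next, $\mathbb E[y_{uv}\mid\mathcal F_u]=0$ and
$$\mathbb E[y_{uv}c^*_{uv}\mid\mathcal F_u]=\sum_{w\in L_{D,t}}H_{uw}(1-p_{uw})\,p_{vw}(1-p_{vw}).$$
It follows that
$$\mathbb E[\beta_u+f'_u\mid\mathcal F_u]\ge\gamma^2\sum_{D:\,u\in U_D}\Big(\sum_{w\in U_D}H_{uw}+\sum_t\sum_{w\in L_{D,t}}H_{uw}\sum_{v\in U_D\setminus\{u\}}\frac{p_{vw}}t\Big).$$
Suppose $u$ owns $\{u,w\}$. If $d_w>d_u/4$, both vertices lie in one $U_D$. Otherwise, for the $D$ in the definition of ownership, $w$ lies in some $L_{D,t}$ and the innermost sum is at least $\varepsilon$. So the right side is w.o.p. at least $\gamma^2\varepsilon m_u-o(d_u)$.

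Together with (8), this proves part 2 for
$$r_u=C\min\big(\mathbb E[f_u+f'_u\mid\mathcal F_u],\ \rho^{-2}d_u\big)+\rho d_u .$$
The ratio $r_u/d_u$ depends only on the pairs at $u$, is $O(\rho^{-2})$, and has mean $O(\rho)$. By (F1), w.o.p. $\sum_up_{wu}r_u/d_u\lesssim\rho d_w$ for all $w$. Summing over $w\in T$, as at the end of Appendix A, proves part 3. ∎

## Appendix C. A Gaussian Norm Bound

**Lemma C.1.** *Consider a product of rectangular matrices, each depending on at most one summation variable. Suppose each variable occurs in at least two factors. The sum of the product over all variables has norm at most the product of the following numbers, one for each factor $F$:*

- $\|\sum_jF(j)F(j)^\top\|^{1/2}$, *if $F$ is the first factor of its variable;*
- $\|\sum_jF(j)^\top F(j)\|^{1/2}$, *if it is the last;*
- $\max_j\|F(j)\|$, *otherwise.*

*Proof.* Give each variable its own tensor factor. Replace the three kinds of factor by $\sum_jF(j)\otimes e_j^\top$, $\sum_jF(j)\otimes e_j$ and $\sum_jF(j)\otimes e_je_j^\top$, acting as the identity on the other tensor factors. These operators have the stated norms, and their product is the required sum. ∎

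Give $[n]$ labels $\ell(\cdot)$ in $\mathbb Z_K$, and let $Q_a$ project onto the coordinates with label $a$. Put $q=\lceil\log^2n\rceil$.

**Lemma C.2.** *Let $y_1,\dots,y_n\in\mathbb R^n$ be independent centered Gaussian vectors whose covariances $\Sigma_j$ satisfy, for all $j$ and $a$,*
$$\|\Sigma_j\|\le q^{-4},\qquad\operatorname{tr}(Q_a\Sigma_j)\le\frac1K,\qquad\Big\|\sum_{j:\,\ell(j)=a}\Sigma_j\Big\|\le\frac1K .$$
*Let $N_{ab}=N_{ba}^\top$ be fixed $n\times n$ matrices with $\sum_aN_{ab}^\top N_{ab}\preceq I$ for every $b$. Then the block matrix*
$$\mathcal G=\big[\,y_j(v)\,N_{\ell(v)\ell(j)}\,\big]_{v,j}$$
*satisfies $\|\mathcal G\|\lesssim K^{-1/8}$ w.o.p.*

*Proof.* By Wick's formula, $\mathbb E\operatorname{tr}(\mathcal G^\top\mathcal G)^q=\sum_\pi w_\pi$, summed over the pairings of the $2q$ factors. We bound each term in two ways.

**1. A bound that gains from the labels.** The matrix $\mathbb E\mathcal G^\top\mathcal G$ is block diagonal, with blocks
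$$\sum_a\operatorname{tr}(Q_a\Sigma_j)N_{a\ell(j)}^\top N_{a\ell(j)}\preceq I/K.$$
With $\mathcal N_b=\sum_aQ_a\otimes N_{ab}$, we also have
$$\mathbb E\mathcal G\mathcal G^\top=\sum_b\mathcal N_b\Big(\sum_{\ell(j)=b}\Sigma_j\otimes I\Big)\mathcal N_b^\top\preceq\frac1K\sum_b\mathcal N_b\mathcal N_b^\top\preceq\frac IK.$$
Write $\mathcal G$ as a series in independent standard Gaussians, and apply Lemma C.1 with one variable for each pair of $\pi$. This gives
$$|w_\pi|\le n^2K^{-q}.\tag{9}$$

**2. A bound that gains from the small covariances.** With cyclic indices,
$$\operatorname{tr}(\mathcal G^\top\mathcal G)^q=\sum_{j_1,\dots,j_q}\ \sum_{a_1,\dots,a_q}\ \prod_i\langle y_{j_i},Q_{a_i}y_{j_{i+1}}\rangle\cdot\operatorname{tr}\prod_iN_{a_i\ell(j_i)}^\top N_{a_i\ell(j_{i+1})}.$$
Fix all the labels $a_i$ and $\ell(j_i)$, in one of $K^{2q}$ ways. The last trace is then a constant of modulus at most $n$.

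The pairing identifies some of the $j_i$, leaving $k$ variables. It contracts the inner products into $r$ *loops*, each the trace of a word in the $\Sigma_j$ and $Q_a$. There are $q$ letters $\Sigma_j$ in all. The incidence graph of variables and loops is connected, because $j_i$ and $j_{i+1}$ always share a loop.

Put $\alpha=q^4$ and $S_j=\alpha\Sigma_j$. Then
$$\|S_j\|\le1,\qquad \operatorname{tr}S_j\le\alpha,\qquad \sum_jS_j\preceq\alpha I.$$
We claim that, with $S$ in place of $\Sigma$, the sum over the $k$ variables has modulus at most $n\alpha^{k+r-1}$.

Fix the value of one variable, the *root*, in at most $n$ ways. Order the loops so that each contains the root or a variable of an earlier loop. In each loop choose one such letter $S_j$ as its *anchor*. If $M$ is the rest of the word, the loop equals
$$\xi_j^\top(M\otimes I)\xi_j,\qquad\xi_j=\operatorname{vec}(S_j^{1/2}),\quad\|\xi_j\|^2\le\alpha.$$
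Write every other letter $S_j$ as $S_j^{1/2}S_j^{1/2}$.

Place the loops anchored at the root side by side. Insert each remaining loop, in order, between the two halves of a non-anchor occurrence of its anchor variable in an earlier loop. Such an occurrence exists in the first loop that contains that variable. A loop is a scalar, so it can be inserted after tensoring its factors with an identity.

The result is a single matrix product. For each variable other than the root, its first and last factors are $S_j^{1/2}$ tensored with identities. Lemma C.1 therefore gives a factor $\alpha$ for each of these $k-1$ variables, and $\sqrt\alpha$ for each of the $2r$ vectors $\xi$. All other factors are contractions. This proves the claim.

With $e(\pi)=q+1-k-r$, we conclude that
$$|w_\pi|\le n^2K^{2q}q^{-4e(\pi)}.\tag{10}$$

**3. Interpolation.** Combining (9) and (10) with weights $3/4$ and $1/4$ gives
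$$|w_\pi|\le n^2K^{-q/4}q^{-e(\pi)}.$$
For a $q\times q$ standard Gaussian matrix $G$, the same Wick expansion reads
$$\sum_\pi q^{k+r}=\mathbb E\operatorname{tr}(G^\top G)^q\le q\,\mathbb E\|G\|^{2q}\le q(Cq)^q.$$
Thus $\sum_\pi q^{-e(\pi)}\le C^q$, and $\mathbb E\|\mathcal G\|^{2q}\le n^2(CK^{-1/4})^q$. Markov's inequality completes the proof. ∎

## Appendix D. Proof of Lemma 4.3

All labels in this appendix are $\ell^*$. Fix $D$. Let $(Z,Y)$ be the real parts, or the imaginary parts, of one of the pairs
$$(Z^{D,0},Y^{D,0})\qquad\text{or}\qquad\Big(\sum_{t>0}\sigma_tZ^{D,t},\ \sum_{t>0}\sigma_tY^{D,t}\Big),$$
where $\sigma_t=\pm1$. There are at most $n$ sign patterns, so estimates that hold w.o.p. hold for all of them at once.

Let $S$ be a random subset of $V$ of density $1/2$ or $2/3$. Let $Z^S$ be $Z$ restricted to $S^c\times S^c$, and let $Y^S$ be $Y$ restricted to $S^c\times S$.

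**1. Independent columns.** The *test pairs* join $S\cap U_D$ to $U_D\setminus S$ in the first case, and to $\bigcup_tL_{D,t}$ in the second. Condition on $S$, on the labels, and on $H$ outside the test pairs.

This fixes $Z^S$. In the second case, the reason is that $Z_{uv}$ depends only on the edges at $u$ and $v$, and vanishes unless $d_u,d_v>D$. Column $j$ of $Y^S$ is now $\sum_wW_{jw}b_{jw}$, with fixed vectors $b_{jw}$ and independent centered coefficients.

Put $\Sigma_j=\sum_wW_{jw}^2b_{jw}b_{jw}^\top$. We claim that w.o.p.
$$\|\Sigma_j\|\lesssim\frac D{\log^{10}n},\qquad\operatorname{tr}(Q_a\Sigma_j)\lesssim\frac DK,\qquad\Big\|\sum_{\ell^*(j)=a}\Sigma_j\Big\|\lesssim\frac DK.\tag{11}$$
In the first case $b_{jw}=e_w$, and these are Chernoff bounds.

In the second case, for $w\in L_{D,t}$ and $v\in U_D\setminus S$,
$$b_{jw}(v)=\Theta^t_{vj}W_{vw}/\sqrt t,$$
where $\Theta^t_{vj}\in[-1,1]$ is deterministic. Here $\sum_{v\in U_D}p_{vw}\lesssim t\le D$. Since the labels are independent of $H$, w.o.p.
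$$\sum_{v\in U_D,\ \ell^*(v)=a}W_{vw}^2\lesssim t/K,\qquad\sum_wW_{jw}^2\lesssim D.\tag{12}$$
This gives the second bound of (11).

For the first, condition on the test pairs and apply (F2) to $[W_{vw}W_{jw}]_{v\in U_D\setminus S,\,w\in L_{D,t}}$. Its norm is $O(\sqrt D)$, so $\|\Sigma_j\|\lesssim\sum_tD/t$.

For the third, the sum equals $MM^\top$, where
$$M=\sum_{v,w}W_{vw}\,e_v(x_{vw}\otimes e_w)^\top,\qquad x_{vw}=\big(\Theta^t_{vj}W_{jw}/\sqrt t\big)_{j\in S\cap U_D,\ \ell^*(j)=a}.$$
By (12), $\|x_{vw}\|^2\lesssim1/K$. Given the test pairs, $\mathbb EMM^\top$ and $\mathbb EM^\top M$ have norm $O(D/K)$. Now (F2) proves (11).

**2. Four estimates.** Put
$$R_a=\big(D\cdot I+Q_a(Z^S)^2Q_a\big)^{1/2},\qquad N_{ab}=\sqrt D\,R_a^{-1}Q_aZ^SQ_bR_b^{-1}.$$
Then $N_{ab}=N_{ba}^\top$ and $\sum_aN_{ab}^\top N_{ab}\preceq I$. We claim that w.o.p., for all $a,j,u$:

- (a) $\|Y^S\|\lesssim\sqrt D$;
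- (b) $\|Q_aY^Se_j\|\lesssim\sqrt{D/K}$;
- (c) $\|Q_a(Y^S)^\top Z^Se_u\|\lesssim\sqrt{D/K}\,\|Z^Se_u\|$;
- (d) $\big\|[Y^S_{vj}N_{\ell^*(v)\ell^*(j)}]_{v,j}\big\|\lesssim\sqrt D\,K^{-1/8}$.

First multiply the test variables by independent standard Gaussians. Given $H$, the columns become independent Gaussian vectors with covariances $\Sigma_j$. Then (b) and (c) follow from (11) and Gaussian concentration. After division by $C\sqrt D$, estimate (d) is Lemma C.2, and (a) is its case with one label.

Each left side is a seminorm $\Psi$ of the test variables. Writing $W'$ for the variables with Gaussian multipliers, symmetrization and Jensen's inequality give
$$\mathbb E(\Psi(W)-x)_+\le\mathbb E\big(\sqrt{2\pi}\,\Psi(W')-x\big)_+ .$$
Normalize $\Psi$ by the claimed bound and take $x$ to be a large constant. The right side is $n^{-\omega(1)}$, because $\Psi(W')$ has a polynomially bounded second moment. This proves (a)–(d).

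By Markov's inequality, w.o.p. the exceptional sets $S$ have conditional probability $n^{-\omega(1)}$, so they are negligible in averages over $S$. Write $\mathbb E_{1/2}$ and $\mathbb E_{2/3}$ for these averages. Since $Y=4\,\mathbb E_{1/2}Y^S$, estimates (a) and (b) also hold for $Y$. None of these events involves $T$ or $X$.

**3. Decoupling.** Let $X^\circ$ be the off-diagonal part of $X$. Then
$$\langle ZX-XZ,YX^\circ\rangle=\sum_{v,j,w,u}Y_{vj}X^\circ_{jw}\,(Z_{vu}X_{uw}-X_{vu}Z_{uw}).$$
Separating the terms with $u=j$ gives
$$\begin{aligned}\langle ZX-XZ,YX^\circ\rangle={}&\sum_j\langle Z_j,Y_j\rangle\|X^\circ_j\|^2-\sum_j\Big(\sum_vY_{vj}X_{vj}\Big)\langle Z_j,X_j^\circ\rangle\\&+\Big(32\,\mathbb E_{1/2}-\tfrac{81}2\,\mathbb E_{2/3}\Big)\langle Z^SX-XZ^S,Y^SX^\circ\rangle.\end{aligned}\tag{13}$$
Indeed, a term with $u\ne j$ survives the restriction exactly when $j\in S$ and $k$ other vertices lie outside $S$, where $k\in\{2,3\}$. For both values, $32\cdot2^{-k-1}-\frac{81}2\cdot\frac23\cdot3^{-k}=1$.

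Put
$$\tau_D=D\,|T\cap U_D|,\qquad \Omega=\sum_{u\in T}\|Z_u\|^2.$$
We bound the expectations of the error terms in (13).

- Column $j$ of $X$ is supported on one label. By (b) and (1), the second sum is $O(\sqrt{\tau_D\Omega/K})$.

- We have $\langle Z^SX,Y^SX^\circ\rangle=\sum_{u,j}(Z^SY^S)_{uj}\langle X_u,X^\circ_j\rangle$. Only $u\in T$ and $j\in T\cap U_D$ with equal labels contribute. By (c), these entries of $Z^SY^S$ have squared Frobenius norm $O(D\Omega/K)$. By (2), the term is $O(\sqrt{\tau_D\Omega/K})$.

- Viewing rows as vectors, and writing $a=\ell^*(v)$ and $b=\ell^*(j)$,
$$\langle XZ^S,Y^SX^\circ\rangle=D^{-1/2}\sum_{v,j\in U_D}Y^S_{vj}\,\langle R_aX_v,\ N_{ab}R_bX^\circ_j\rangle .$$
By (1) and (2), $\tilde{\mathbb E}\sum_{v\in U_D}\|R_aX_v\|^2\le\tau_D+\Omega$. The same bound holds for the diagonal part of $X$, and so for $X^\circ$ up to a constant. By (d), the term is $O(K^{-1/8}(\tau_D+\Omega))$.

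By (a), the left side of (13) has expectation $O\big((\tau_D\,\tilde{\mathbb E}\|ZX-XZ\|_F^2)^{1/2}\big)$.

Finally, average over the signs $\sigma_t$, which removes all cross terms between different $t$. Then sum over $D$, over the two cases, and over real and imaginary parts. The numbers $\tau_D$ sum to $O(\operatorname{vol}T)$. The numbers $\Omega$ sum to $O(\rho^{-2}\operatorname{vol}T)$, by Lemma 4.2. The first sum in (13) becomes $\sum_j\beta_j\tilde{\mathbb E}\|X_j^\circ\|^2$. Cauchy–Schwarz now gives the lemma. ∎
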